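# A Rounding Proof of the Regret Bounds for Differentially Private Matroid Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tao et al. (MobiArch 2025) state gap-dependent and gap-free regret bounds for DP-OMM, a differentially private algorithm for matroid bandits with rewards in $[0,1]$. We give a short proof whose only external tool is Hoeffding's inequality. In the analysis, each upper confidence bound is rounded down to the mean of an optimal arm. The greedy basis remains optimal after rounding, and this replaces the basis exchanges and pairwise counting of earlier analyses. We obtain both bounds with an additive constant linear in the number of arms, which is absorbed for privacy budgets $\epsilon=O(\log T)$ over $T$ rounds. The printed algorithm needs one correction: its privacy bonus vanishes for an arm with a single sample, and we show that the regret bounds fail unless this is repaired. The same argument covers the local model.

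**KEYWORDS:** Matroid, bandit learning, differential privacy, greedy algorithm, regret analysis

## 1 INTRODUCTION

A network that learns a spanning tree from link measurements may leak those measurements through the trees it selects. Tao et al. [12] model this task as matroid bandit optimization (MBO) under differential privacy (DP). Their main result, Theorem 1 of [12], concerns a matroid with $N$ elements and rank $K$. It asserts that their algorithm DP-OMM is $\epsilon$-DP in the central model and that its regret after $T$ rounds is

$$
\widetilde O\left(\min\Big\{\sum_{a\notin A^\star}\frac{\log T}{\Delta_a},\ \sqrt{(N-K)KT\log T}\Big\}+\frac{(N-K)K\min\{K,\log T\}\log T}{\epsilon}\right),\tag{1}
$$

where $A^\star$ is an optimal basis and $\Delta_a$ is the gap of arm $a$.

No proof is printed in [12]. The shortest earlier route we know is to insert private confidence intervals into the analysis of Kveton et al. [8], which has four stages:

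1. Construct, by induction, an exchange bijection between the played basis and $A^\star$.
2. Keep a counter and a sample-size cutoff for every pair of a sub-optimal and an optimal arm.
3. Merge the counters by a worst-case allocation argument and a telescoping inequality.
4. Split the pairs at a tuned threshold to obtain the gap-free bound.

Privacy adds work to stages 2 and 3, since the confidence radius now has two terms that decay at different rates. We therefore ask: *Is it necessary to pair the arms at all?*

**Our Contribution.** We show that it is not. (1) One rounding step (Lemma 1) and elementary sums replace all four stages. The only matroid fact used is the correctness of the greedy algorithm, which we reprove in three sentences. (2) We prove privacy and the bound (1) with explicit constants, plus an additive $55N$ that is absorbed when $\epsilon=O(\log T)$. The $\widetilde O$ hides a single factor $O(\log(2+K\log T/\epsilon))$, on the privacy term only. A second such factor can replace $\min\{K,\log T\}$. (3) This result reads the factor $\log n$ in the bonus of an arm with $n$ samples as $\log\max\{n,2\}$. We show that the literal version can have regret $T^{1-o(1)}$. (4) The same lemma gives the local-model bounds of [12] for $\epsilon=O(1)$.

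**Related Work on Matroid Bandits.** The closest analysis is [8], whose bijection is reused in [14, 16]. Its polymatroid extension [9] uses fractional exchanges and retains stages 2–4. Chandak et al. [2] obtained a privacy term of the form in (1) for algorithms with lazy updates, also by pairing played and optimal arms. Han et al. [6] treat a private variant with a budget on pulls. Nguyen and Dam [10] recently used exchange partners to obtain asymptotically optimal regret without privacy. The hybrid mechanism is due to Chan et al. [1] and was applied to bandits in [7, 13].

Several of our ingredients are known. That one greedy basis is optimal for all weights consistent with the scanning order goes back to Gale [5] and Edmonds [4]. Charging each pull a confidence width, and dropping charges below a gap, is the idea of reverse amortization [15] and of clipping [11]. Our privacy and Laplace tail calculations are the standard ones [1, 3]. The step we have not seen elsewhere is rounding the indices to the optimal means.

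## 2 PRELIMINARIES

Logarithms are natural unless a base is shown. We assume $T\ge2$ and $1\le K<N$, so that $N\le 2K(N-K)$. For a vector $v$ and a set $A$, write $v(A)=\sum_{a\in A}v_a$.

**Matroid Optimization.** Let $(E,\mathcal I)$ be a matroid of rank $K$ with $|E|=N$. The greedy algorithm scans $E$ in a given order and keeps each element that preserves independence. Its output $A$ is a basis, and

$$
v(A)\ge v(B)\quad\text{for every basis }B\text{ and every }v\ge0\text{ that is non-increasing along the order.}\tag{2}
$$

Indeed, for each prefix $P$ of the order, $A\cap P$ is a maximal independent subset of $P$. The augmentation property therefore gives $|A\cap P|\ge|B\cap P|$. Apply this to $P=\{a:v_a>\theta\}$ and integrate over $\theta\ge0$.

**Matroid Bandit Optimization.** The reward vectors $x(0),x(1),\ldots\in[0,1]^E$ are i.i.d. with mean $\mu$. The vector $x(0)$ supplies one initial sample of each arm. In round $t\ge1$, the agent plays a basis $A(t)$ and receives the samples $x_a(t)$ for $a\in A(t)$. Let $T_a(t)$ be the number of samples of $a$ after round $t$, so that $1\le T_a(t-1)\le t$.

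Fix a basis $A^\star=\{a_1^\star,\dots,a_K^\star\}$ maximizing $\mu(\cdot)$. The regret is

$$
\mathcal R_T=\mathbb E\sum_{t=1}^T\big(\mu(A^\star)-\mu(A(t))\big).
$$

For $a\notin A^\star$, put $\Delta_{a,k}=\mu_{a_k^\star}-\mu_a$. The **gap** $\Delta_a$ is the least positive $\Delta_{a,k}$, or $\infty$ if there is none.

Since $A(t)$ is chosen before $x(t)$ is drawn, the successive samples of a fixed arm, continued by fresh draws after round $T$, are i.i.d. Hoeffding's inequality says that the average $\widehat\mu_{a,n}$ of the first $n$ of them satisfies $\mathbb P[|\widehat\mu_{a,n}-\mu_a|>r]\le2e^{-2nr^2}$. In particular,

$$
\mathbb P\Big[|\widehat\mu_{a,n}-\mu_a|>\sqrt{2\log t/n}\Big]\le2t^{-4}.\tag{3}
$$

**Differential Privacy.** The protected data of user $t\ge1$ are the feedback values of round $t$.

**Definition 1.** An algorithm is $\epsilon$-DP in the **central model (CDP)** if changing one user's data multiplies the probability of any sequence $A(1),\dots,A(T)$ by at most $e^\epsilon$. It is $\epsilon$-DP in the **local model (LDP)** if the same bound holds for every event concerning the message that this user sends to the agent.

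The distribution $\mathrm{Lap}(b)$ has density $e^{-|z|/b}/(2b)$, variance $2b^2$, and moment generating function $(1-\lambda^2b^2)^{-1}$ for $|\lambda|<1/b$.

**Definition 2 (Hybrid Mechanism [1]).** Given a budget $\epsilon_0$, group the positions $1,2,\dots$ of a stream into blocks of two kinds.

- The *outer blocks* are $\{1\}$ and $I_j=(2^j,2^{j+1}]$ for $j\ge0$. They have scale $2/\epsilon_0$.
- For each $0\le i<j$, cut $I_j$ into consecutive *inner blocks* of length $2^i$. They have scale $2j/\epsilon_0$.

The sum of each block receives independent Laplace noise of that block's scale. For $2^j\le n<2^{j+1}$, the mechanism covers $[1,2^j]$ by $j+1$ outer blocks. It covers $(2^j,n]$ by at most $j$ inner blocks, following the binary expansion of $n-2^j$. Its estimate of the $n$-th partial sum is the total of these noisy block sums.

Two properties follow directly from the definition.

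- **(H1)** The reciprocal scales of the blocks containing any one position sum to at most $\epsilon_0$.
- **(H2)** With $j=\lfloor\log_2n\rfloor$, the error of the $n$-th estimate is a sum of at most $2j+1$ independent Laplace variables, each of scale at most $2\max\{j,1\}/\epsilon_0$.

## 3 MBO IN CDP

Put $\epsilon_0=\epsilon/K$ and $\ell(n)=\log\max\{n,2\}$. Algorithm 1 is DP-OMM [12] with $\ell(n)$ in place of $\log n$. The two differ only at $n=1$, and Remark 1 shows why a change there is needed.

> **Algorithm 1: DP-OMM**
>
> Give each arm $a$ its own hybrid mechanism with budget $\epsilon_0$, and insert $x_a(0)$. In each round $t=1,2,\dots$:
>
> 1. For each $a$, let $n=T_a(t-1)$, let $\widetilde S_a$ be its current noisy sum, and set
> $$U_a(t)=\frac{\widetilde S_a}{n}+c_t(n),\qquad c_t(n)=\sqrt{\frac{2\log t}{n}}+\frac{6\sqrt8\,\ell(n)\log t}{\epsilon_0n}.$$
> 2. Play the greedy basis $A(t)$ for the order of decreasing $U_a(t)$, breaking ties by a fixed rule.
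> 3. For each $a\in A(t)$, insert $x_a(t)$ into the mechanism of $a$.

Our main lemma is deterministic and applies to any algorithm that is greedy for some indices $U_a(t)$. Fix a width function $w(n)\ge0$. Call a pair $(a,t)$ a **failure** unless

$$
\mu_a\le U_a(t)\le\mu_a+w(T_a(t-1)).
$$

Let $F$ be the number of failures and $n_a$ the number of plays of $a$, both over rounds $1,\dots,T$. For $a\notin A^\star$, define the **charge**

$$
g_a(n)=\max\big(\{0\}\cup\{\Delta_{a,k}:\Delta_{a,k}\le w(n)\}\big).
$$

**Lemma 1 (Rounding).** *On every run,*

$$
\sum_{t=1}^T\big(\mu(A^\star)-\mu(A(t))\big)\le F+\sum_{a\notin A^\star}\sum_{n=1}^{n_a}g_a(n).\tag{4}
$$

*For any $\sigma>0$, the charges in (4) that satisfy $g_a(n)\le\sigma/\sqrt n$ total at most*

$$
\min\Big\{\sum_{a\notin A^\star}\frac{2\sigma^2}{\Delta_a},\ 2\sigma\sqrt{(N-K)KT}\Big\}.\tag{5}
$$

*Proof.* Fix $t$ and round each index down to an optimal mean, or to zero if there is none below it:

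$$
v_a=\max\big(\{0\}\cup\{\mu_b:b\in A^\star,\ \mu_b\le U_a(t)\}\big).
$$

Rounding is monotone, so (2) gives $v(A(t))\ge v(A^\star)$. After cancelling the arms common to both bases,

$$
\mu(A^\star)-\mu(A(t))\le\sum_{b\in A^\star\setminus A(t)}(\mu_b-v_b)+\sum_{a\in A(t)\setminus A^\star}(v_a-\mu_a).
$$

Every term is at most $1$, so failures contribute at most $F$ over all rounds. If $(b,t)$ is not a failure, then $v_b\ge\mu_b$. If $(a,t)$ is not a failure, then $v_a-\mu_a$ is either non-positive or equal to some $\Delta_{a,k}\le U_a(t)-\mu_a$. In both cases it is at most $g_a(T_a(t-1))$. Since $T_a(t-1)=n$ at the $n$-th play of $a$, summing over $t$ gives (4).

A non-zero charge is at least $\Delta_a$. If it is also at most $\sigma/\sqrt n$, then $n\le\sigma^2/\Delta_a^2$. As $\sum_{n\le x}n^{-1/2}\le2\sqrt x$, such charges of arm $a$ total at most $2\sigma\min\{\sigma/\Delta_a,\sqrt{n_a}\}$. Now (5) follows from $\sum_an_a\le KT$ and Cauchy–Schwarz. ∎

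For DP-OMM we take

$$
\sigma=\sqrt{32\log T},\qquad\beta=\frac{68K\log T}{\epsilon},\qquad w(n)=\max\Big\{\frac{\sigma}{\sqrt n},\ \frac{\beta\,\ell(n)}{n}\Big\}.
$$

Since $24\sqrt8<68$, we have $2c_t(n)\le w(n)$ for all $t\le T$.

**Lemma 2.** *For DP-OMM with this width, $\mathbb E F\le55N$.*

*Proof.* Fix $a$ and $n\le t$, and let $Z_{a,n}$ be the noise in the $n$-th partial sum of arm $a$. Put $j=\lfloor\log_2n\rfloor$, $m=\max\{j,1\}$ and $\lambda=\epsilon_0/(4m)$. By (H2) and $16/9<2^{0.84}$,

$$
\mathbb Ee^{\pm\lambda Z_{a,n}}\le(4/3)^{2j+1}\le\tfrac43t^{0.84}.
$$

Let $z=6\sqrt8\,\ell(n)\log t/\epsilon_0$. Since $\ell(n)\ge m\log2$, we have $\lambda z\ge(3\sqrt2\log2)\log t\ge2.94\log t$. Markov's inequality gives $\mathbb P[|Z_{a,n}|>z]\le\frac83t^{-2.1}$.

If $(a,t)$ is a failure, then $|\widehat\mu_{a,n}+Z_{a,n}/n-\mu_a|>c_t(n)$ for some $n\le t$. By (3) and a union bound, this has probability at most $t(2t^{-4}+\frac83t^{-2.1})\le5t^{-1.1}$. Finally, $\sum_{t\ge1}t^{-1.1}\le11$. ∎

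**Theorem 1.** *For every $\epsilon>0$, Algorithm 1 is $\epsilon$-DP in the central model. With $\beta=68K\log T/\epsilon$ and $\Lambda=\min\{\log T,\ 4\log(2+\beta)\}$, its regret satisfies*

$$
\mathcal R_T\le\min\Big\{\sum_{a\notin A^\star}\frac{64\log T}{\Delta_a},\ 12\sqrt{(N-K)KT\log T}\Big\}+(N-K)\,\beta\Lambda\min\{K,1+\Lambda\}+55N.
$$

*Proof.* **Privacy.** Let the reward sequences $x$ and $x'$ differ only in round $s\ge1$. Fix a sequence of bases $A_1,\dots,A_T$. It determines the position of every sample in its arm's stream. For each $a\in A_s$, add $x_a(s)-x'_a(s)$ to the noise of every block containing that arm's round-$s$ sample.

Along the fixed sequence, $x'$ with the shifted noise gives the same noisy block sums as $x$ with the original noise, and hence the same indices. By induction on $t$, one run plays $A_1,\dots,A_T$ exactly when the other does. The shift is a fixed translation of finitely many noise variables. By (H1), it changes their joint density by a factor of at most $e^{K\epsilon_0}=e^\epsilon$, which proves privacy. The same shift applies when the past bases are prescribed and only the next basis is output, as in [12, Definition 1].

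**Regret.** Apply Lemma 1. Lemma 2 bounds $\mathbb EF$, and (5) gives the first term of the theorem. Every remaining charge satisfies

$$
\frac{\sigma}{\sqrt n}<g_a(n)\le\frac{\beta\,\ell(n)}n .
$$

Since $\sigma\ge4$ and $\ell(n)\le4n^{1/4}$, this forces $n\le\beta^4$. Also $n\le T$. Hence $\ell(n)\le\Lambda$, so

$$
n\le e^\Lambda\qquad\text{and}\qquad g_a(n)\le\beta\Lambda/n.
$$

Fix $a$. Summing over $n$, its remaining charges total at most $\beta\Lambda(1+\Lambda)$. Alternatively, group them by value. There are at most $K$ positive values, and a value $d$ occurs only for $n\le\beta\Lambda/d$, so the total is also at most $K\beta\Lambda$. Summing over the $N-K$ sub-optimal arms completes the proof. ∎

**Comparison with (1).** Since $1+\Lambda\le3\log T$, the middle term of Theorem 1 is at most $204\Lambda$ times the privacy term of (1). The factor $\Lambda=O(\log(2+K\log T/\epsilon))$ does not depend on the gaps and is all that $\widetilde O$ hides. The term $55N$ does not depend on $T$, and the non-private bounds of [8] also carry such a constant. As $N\le2K(N-K)$, the privacy term absorbs it whenever $\epsilon=O(\log T)$, and in particular for every fixed budget. Thus both bounds in (1) follow. Choosing $1+\Lambda$ in the minimum also bounds the middle term by

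$$
O\Big(\frac{(N-K)K\log T}{\epsilon}\,\log^2\Big(2+\frac{K\log T}{\epsilon}\Big)\Big).
$$

**Remark 1 (A correction at $n=1$ is necessary).** Suppose the bonus uses $\log n$, as printed in [12]. Take $K=\epsilon=1$ and two playable arms, with constant rewards $1$ for arm 1 and $0$ for arm 2.

By (H2), $\mathbb EZ_{2,n}^2=O(\log^3(2n))$, so $\sum_n(Z_{2,n}/n)^2$ has finite mean. By Markov's inequality, there is an absolute constant $C>0$ such that, with probability at least $1/2$, we have $Z_{2,n}/n\ge-C$ for all $n$. On this event $U_2(t)\ge-C$ in every round.

Put $h=C+1+\sqrt{2\log T}$. Independently, $Z_{1,1}<-h$ with probability $\frac12e^{-h/2}$. On this event $U_1(t)=1+Z_{1,1}+\sqrt{2\log t}<-C$ for $t\le T$, as long as arm 1 has not been played. When both events occur, arm 1 is not played in any of the $T$ rounds. Hence $\mathcal R_T\ge\frac T4e^{-h/2}=T^{1-o(1)}$, which contradicts (1).

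## 4 MBO IN LDP

In LDP-OMM [12], each sample receives independent $\mathrm{Lap}(1/\epsilon_0)$ noise before the agent sees it. Put $L_t=\log(2t^4)$. The index of an arm with $n$ samples is their noisy average plus

$$
c'_t(n)=\sqrt{\frac{2\log t}n}+\frac1{\epsilon_0}\max\Big\{\sqrt{\frac{2L_t}n},\ \frac{2L_t}n\Big\},
$$

and the agent plays the greedy basis. We analyze this algorithm unchanged, taking $w(n)=2c'_T(n)$.

**Lemma 3.** *For LDP-OMM with this width, $\mathbb EF=O(N\log T)$.*

*Proof.* Fix $n\le t$ and put $L=L_t$ and $m=\max\{n,2L\}$. Let $Y$ be $\epsilon_0$ times the total noise in the first $n$ samples of an arm, so $Y$ is a sum of $n$ independent $\mathrm{Lap}(1)$ variables. The average noise exceeds the second term of $c'_t(n)$ in absolute value exactly when $|Y|>\sqrt{2Lm}$. Take $\lambda=\sqrt{L/(2m)}\le1/2$. Since $-\log(1-\lambda^2)\le\lambda^2+\lambda^4$,

$$
\mathbb P\big[|Y|>\sqrt{2Lm}\big]\le2e^{-L+m(\lambda^2+\lambda^4)}=2e^{-L/2+L^2/(4m)}.
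$$

This is always at most $2t^{-3/2}$, because $m\ge2L$. It is at most $2t^{-2}$ when $n\ge L^2$. By (3) and a union bound over $n\le t$, a pair $(a,t)$ is a failure with probability at most $2L_t^2t^{-3/2}+2t^{-1}+2t^{-3}$. The sum over $t\le T$ is $O(\log T)$. ∎

**Theorem 2.** *For every $\epsilon>0$, LDP-OMM is $\epsilon$-DP in the local model. With $\rho=1+K/\epsilon$,*

$$
\mathcal R_T=O\left(\min\Big\{\rho^2\sum_{a\notin A^\star}\frac{\log T}{\Delta_a},\ \rho\sqrt{(N-K)KT\log T}\Big\}+N\log T\right).
$$

*Proof.* A user reports $K$ values in $[0,1]$, each with $\mathrm{Lap}(K/\epsilon)$ noise. Changing the values changes the density of the report by a factor of at most $e^\epsilon$.

For the regret, put $y=\sqrt{2L_T/n}$. If $y\le1$, then $g_a(n)\le w(n)\le2\rho y$. If $y>1$, then $g_a(n)\le1\le2\rho y$. So (5), with $\sigma=2\rho\sqrt{2L_T}$, covers every charge, and Lemma 3 bounds $\mathbb EF$. ∎

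For $\epsilon=O(1)$ we have $\rho=O(K/\epsilon)$, and Theorem 2 gives both bounds of [12, Theorem 2]. The gap-dependent bound absorbs $N\log T\le2K(N-K)\log T$ when all gaps are finite, as the definition in [12] presumes. For the gap-free bound, $\mathcal R_T\le KT$ lets us replace $N\log T$ by

$$
\min\{KT,N\log T\}\le\sqrt{KTN\log T}\le\sqrt{2K}\,\sqrt{(N-K)KT\log T},
$$

which is absorbed as well.

## 5 CONCLUSION

A greedy basis stays optimal when its indices are rounded down to the optimal means. This bounds the regret by one charge per play of a sub-optimal arm, plus the number of confidence failures. Summing the charges gives the gap-dependent and gap-free bounds together, for DP-OMM with its single-sample bonus corrected and for LDP-OMM as published.

## REFERENCES

[1] T.-H. H. Chan, E. Shi, and D. Song. 2011. Private and continual release of statistics. *ACM Transactions on Information and System Security* 14, 3.

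[2] K. Chandak, B. Hu, and N. Hegde. 2023. Differentially private algorithms for efficient online matroid optimization. In *CoLLAs 2023*. PMLR 232, 66–88.

[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith. 2006. Calibrating noise to sensitivity in private data analysis. In *TCC 2006*. 265–284.

[4] J. Edmonds. 1971. Matroids and the greedy algorithm. *Mathematical Programming* 1, 127–136.

[5] D. Gale. 1968. Optimal assignments in an ordered set: An application of matroid theory. *Journal of Combinatorial Theory* 4, 176–180.

[6] K. Han, Y. He, A. X. Liu, S. Tang, and H. Huang. 2020. Differentially private and budget-limited bandit learning over matroids. *INFORMS Journal on Computing*. doi:10.1287/ijoc.2019.0903.

[7] B. Hu, Z. Huang, and N. A. Mehta. 2021. Near-optimal algorithms for private online learning in a stochastic environment. arXiv:2102.07929, version 2.

[8] B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi, and B. Eriksson. 2014. Matroid bandits: Fast combinatorial optimization with learning. In *UAI 2014*. 420–429.

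[9] B. Kveton, Z. Wen, A. Ashkan, and M. Valko. 2014. Learning to act greedily: Polymatroid semi-bandits. arXiv:1405.7752.

[10] N. Nguyen and T. Dam. 2026. Finite structural queries for asymptotically optimal matroid semi-bandits. arXiv:2612.34328.

[11] M. Simchowitz and K. Jamieson. 2019. Non-asymptotic gap-dependent regret bounds for tabular MDPs. In *NeurIPS 2019*.

[12] Y. Tao, S. Chen, K. Li, D. Yu, X. Cheng, and F. Dressler. 2025. Differentially private matroid bandits for online network topology optimization. In *MobiArch '25*. doi:10.1145/3737897.3767290.

[13] A. Tossou and C. Dimitrakakis. 2016. Algorithms for differentially private multi-armed bandits. In *AAAI 2016*.

[14] R.-C. Tzeng, N. Ohsaka, and K. Ariu. 2024. Matroid semi-bandits in sublinear time. arXiv:2405.17968.

[15] Q. Wang and W. Chen. 2017. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. In *NIPS 2017*.

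[16] S. Wang and W. Chen. 2018. Thompson sampling for combinatorial semi-bandits. In *ICML 2018*. 5114–5122.
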